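\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\vol}{vol}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Approximating the covariance ellipsoid by a volume argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of Mendelson's theorem that the covariance ellipsoid of a heavy-tailed random vector in $\R^d$ is approximated, up to a factor $1+c\eta$, by a union of intersections of slabs built from $O(d\eta^{-4}\log(2/\eta))$ observations. By Fubini's theorem, the points at which the sample misbehaves occupy a tiny volume. Every vector is therefore a difference of two well-behaved points, one of them short, and the triangle inequality finishes the proof. No result on empirical processes is needed.

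The same observation and the parallelogram law give Mendelson's second theorem, on approximation using ellipsoids, without its logarithmic factor.
\end{abstract}

\section{Introduction}
Let $X$ be a centred random vector in $\R^d$ with an invertible covariance matrix. Knowing that matrix is the same as knowing the norm and the ellipsoid
$$
\|v\|=\bigl(\E\inr{X,v}^2\bigr)^{1/2}, \qquad \B=\{v\in\R^d:\|v\|\le 1\}.
$$
One would like to use a few independent copies of $X$ to build a set that lies between $\B$ and a slight dilation of $\B$, with very high confidence. If $X$ has heavy tails, the ellipsoid of the sample covariance is unsuitable, because one large observation can flatten it.

Mendelson \cite{Men} solved this problem by a vote: a point is accepted if it lies in enough members of a family of random slabs. Sets of this kind had been used to approximate the Euclidean ball by Cheang and Barron \cite{CB} and by Artstein-Avidan, Friedland and Milman \cite{AFM}. The purpose of this note is to give a simpler proof that Mendelson's construction works.

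\vskip0.3cm
We first fix the notation. Let $X_{i,j}$, $1\le i\le m$, $1\le j\le n$, be $N=mn$ independent copies of $X$, and put $Z_j=m^{-1/2}\sum_{i=1}^m X_{i,j}$. Let $g$ be a standard gaussian variable and let $\alpha=0.674\ldots$ be the median of $|g|$. The letters $c,c_1,c_2$ stand for positive absolute constants, $a\lesssim b$ means $a\le cb$, and $C_0$ is the absolute constant in the Berry--Esseen theorem (Theorem \ref{thm:BE}). The approximating set is
$$
\K_\eta=\Bigl\{v\in\R^d: \bigl|\{j:|\inr{Z_j,v}|\le\alpha+\eta\}\bigr|\ge\Bigl(\frac12-\eta\Bigr)n\Bigr\}.
$$
The following is the main result of \cite{Men} (Theorem 1.5 there), with explicit constants.

\begin{Theorem}\label{thm:slabs}
Let $0<\eta<1/10$, $q>2$ and $L\ge1$, and suppose that $\|\inr{X,v}\|_{L_q}\le L\|v\|$ for all $v\in\R^d$. Put $s=\min\{q,3\}$. If
$$
m\ge (8C_0L^s/\eta)^{2/(s-2)} \qquad\text{and}\qquad n\ge 64\,d\eta^{-2}\log(2/\eta),
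$$
then with probability at least $1-\exp(-\eta^2n/16)$,
\begin{equation}\label{eq:incl}
\B\subset\K_\eta\subset(1+20\eta)\B.
\end{equation}
In particular, for $q\ge3$ a sample of size $cL^6d\eta^{-4}\log(2/\eta)$ is enough.
\end{Theorem}

For a single $v$, the Berry--Esseen theorem and Hoeffding's inequality predict the outcome of the vote. The difficulty is to treat all $v$ at once, and \cite{Men} offers two ways of doing so. The first takes a net and bounds the oscillation around it, using symmetrization, contraction, an estimate on a Bernoulli process and the bounded differences inequality. The second, sketched in \cite[Section 3.4]{Men}, also removes the logarithm. It is brief because it quotes the uniform law of large numbers for VC classes, obtained there from entropy estimates, Dudley's integral and Talagrand's inequality. If the logarithm is allowed, the original inequality of Vapnik and Chervonenkis \cite{VC} suffices, but that still requires a second sample, symmetrization and a count of the subsets cut out by slabs. We refer to Depersin and Lecu\'e \cite{DL} for related uniform estimates on median absolute deviations.

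In the proof below, the passage from one point to all points rests on the fact that a ball cannot be covered by three sets, each having less than a third of its volume. The only quoted results are the two that are already needed for a single $v$.

\vskip0.3cm
The argument also handles the second construction in \cite{Men}, in which the voters are ellipsoids:
$$
\D_\eta=\Bigl\{v\in\R^d:\Bigl|\Bigl\{j:\frac1m\sum_{i=1}^m\inr{X_{i,j},v}^2\le1+\eta\Bigr\}\Bigr|\ge0.9n\Bigr\}.
$$

\begin{Assumption}\label{ass}
The block size $m$ is such that, whenever $\|v\|=1$,
$$
\Pr\Bigl(\Bigl|\frac1m\sum_{i=1}^m\inr{X_{i,1},v}^2-1\Bigr|\ge\frac{\eta}{10}\Bigr)\le0.01.
$$
\end{Assumption}

\begin{Theorem}\label{thm:ell}
Let $0<\eta<1/4$ and let Assumption \ref{ass} hold. If $n\ge5000d$, then with probability at least $1-\exp(-n/2500)$,
$$
\B\subset\D_\eta\subset(1+\eta)\B.
$$
\end{Theorem}

By comparison, \cite[Theorem 1.7]{Men} requires $n\ge c_1\max\{d\log(m/\eta),m\}$ and has failure probability $2\exp(-c_2n/m)$. If $\|\inr{X,v}\|_{L_4}\le L\|v\|$ for all $v$, Chebyshev's inequality gives Assumption \ref{ass} for $m\ge10^4L^4\eta^{-2}$, so $cL^4d\eta^{-2}$ observations are enough. We do not claim that this rate is new. Depersin \cite{Dep} showed that a number of blocks proportional to $d$ suffices in estimates of this type, using VC theory and Warren's bound on sign patterns of polynomials.

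Section \ref{sec:method} explains the idea and its origins, and Section \ref{sec:proofs} contains the proofs. Its last part, which is not needed for either theorem, removes the logarithm from Theorem \ref{thm:slabs}.

\section{The volume method}\label{sec:method}
A net argument writes $v=w-u$, where $w$ belongs to a fixed finite set and $u$ is short. The union bound takes care of $w$. But $u$ is then dictated by $v$ and ranges over a continuum, so a second uniform estimate is needed. With heavy tails, that estimate is the main part of the work.

We do not fix the decomposition in advance. There is a whole ball of short vectors $u$ to choose from, and we choose one after seeing the sample.
\begin{description}
\item{$(a)$} Call a point \emph{bad} if the empirical frequencies attached to it are far from their expectations, and \emph{good} otherwise. A fixed point is bad with exponentially small probability.
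\item{$(b)$} By Fubini's theorem, the bad points are likely to fill an exponentially small proportion of a given ball. When they do, \emph{every} $v$ admits a short $u$ for which $u$, $u+v$ and $u-v$ are all good.
\item{$(c)$} Recover the behaviour at $v$ from these good points. A linear functional $f$ and a quadratic form $Q$ satisfy
\begin{equation}\label{eq:identities}
f(v)=f(u+v)-f(u),\qquad Q(v)=\tfrac12Q(u+v)+\tfrac12Q(u-v)-Q(u).
\end{equation}
\end{description}
Since the remainder $u$ is itself a good point, there is no oscillation left to estimate.

\vskip0.3cm
The ingredients have well-known ancestors. Step $(b)$ uses the pigeonhole argument behind Steinhaus's theorem on difference sets \cite{St}. Step $(c)$ is the self-correction idea of Blum, Luby and Rubinfeld \cite{BLR}. Fubini's theorem takes the place of a net in Szarek's proof of Kashin's theorem \cite{Sz}.

In covariance estimation, the closest relative is the PAC-Bayesian method of Catoni \cite{Cat} and Oliveira \cite{Ol}. Zhivotovskiy \cite{Zh} applies it with uniform measures on balls, which produces the same volume ratio as ours. Minasyan and Zhivotovskiy \cite{MZ} apply it to sample quantiles, and Oliveira and Rico \cite{OR} to the number of large marginals. That method bounds an average over perturbations of $v$ by an entropy inequality, and then compares the average with the value at $v$. Here one good perturbation and an identity are enough. The sets $\K_\eta$ and $\D_\eta$, and the use of the Berry--Esseen theorem, are taken from \cite{Men}.

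\section{Proofs}\label{sec:proofs}
We begin with step $(b)$. By a random set we mean one whose indicator is jointly measurable in the point and the sample. This is clear for all the sets used below.

\begin{Lemma}\label{lem}
Let $r,R>0$, and let $A\subset\R^d$ be a random set with $\Pr(w\in A)\le\theta$ for every $w\in\R^d$. With probability at least $1-3(1+R/r)^d\theta$, for every $v\in R\B$ there is $u\in r\B$ such that none of $u$, $u+v$, $u-v$ lies in $A$.
\end{Lemma}

\begin{proof}
Let $A'=A\cap(R+r)\B$. By Fubini's theorem, $\E\vol(A')\le\theta(1+R/r)^d\vol(r\B)$. By Markov's inequality, $\vol(A')<\vol(r\B)/3$ with the stated probability. In that case, for any $v\in R\B$, the sets $A'$, $A'-v$ and $A'+v$ miss some $u\in r\B$. The points $u$ and $u\pm v$ lie in $(R+r)\B$ but not in $A'$, so they are not in $A$.
\end{proof}

We also recall Hoeffding's inequality \cite{Ho}. Given $n$ independent events of probability $p$, the proportion that occur exceeds $p+\delta$ with probability at most $\exp(-2\delta^2n)$, and the same bound holds for falling below $p-\delta$.

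\subsection{Approximation by slabs}\label{sec:slabs}
We use the Berry--Esseen theorem in the following form (see \cite{Katz} or \cite[Chapter 5]{Pet}).

\begin{Theorem}\label{thm:BE}
There is an absolute constant $C_0$ such that, if $2<s\le3$ and $W_1,\dots,W_m$ are independent copies of a real random variable $W$ with mean $0$ and variance $1$, then
$$
\sup_{t\in\R}\Bigl|\Pr\Bigl(\frac1{\sqrt m}\sum_{i=1}^mW_i\le t\Bigr)-\Pr(g\le t)\Bigr|\le C_0\,m^{1-s/2}\,\E|W|^s.
$$
\end{Theorem}

Set $\delta=\eta/4$ and
$$
\Psi(t)=\Pr(|g|\le t),\qquad F_w(t)=\Pr(|\inr{Z_1,w}|\le t),\qquad \hat F_w(t)=\frac1n\bigl|\{j:|\inr{Z_j,w}|\le t\}\bigr|.
$$
Thus $v\in\K_\eta$ if and only if $\hat F_v(\alpha+4\delta)\ge1/2-\eta$. Note that $\E\inr{Z_1,w}^2=\|w\|^2$. By Theorem \ref{thm:BE} and the condition on $m$,
\begin{equation}\label{eq:BE}
|F_w(t)-\Psi(t/\|w\|)|\le2C_0L^sm^{1-s/2}\le\delta\qquad\text{for all } w\ne0,\ t\ge0.
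\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:slabs}]
Call $w$ good if $|\hat F_w(t)-F_w(t)|\le\delta$ at the three levels $t=\delta$, $\alpha+3\delta$, $\alpha+5\delta$. By Hoeffding's inequality, a fixed $w$ is bad with probability at most $6\exp(-\eta^2n/8)$. Apply Lemma \ref{lem} to the set of bad points, with $R=3$ and $r=\delta^2$. Its conclusion fails with probability at most
$$
18(49/\eta^2)^d e^{-\eta^2n/8}\le(2/\eta)^{4d}e^{-\eta^2n/8}\le e^{-\eta^2n/16}.
$$
Fix a sample for which the conclusion holds.

Given $v$ with $1\le\|v\|\le3$, choose $u\in\delta^2\B$ such that $u$ and $w=u+v$ are good. Chebyshev's inequality gives $F_u(\delta)\ge1-\delta$, and so $\hat F_u(\delta)\ge1-2\delta$. This means that $\inr{Z_j,v}$ is within $\delta$ of $\inr{Z_j,w}$ for all but at most $2\delta n$ indices. Hence
$$
\hat F_w(\alpha+3\delta)-2\delta\le\hat F_v(\alpha+4\delta)\le\hat F_w(\alpha+5\delta)+2\delta.
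$$
Since $w$ is good and $\|w-v\|\le\delta$, it follows from \eqref{eq:BE} that
\begin{equation}\label{eq:sandwich}
\Psi\Bigl(\frac{\alpha+3\delta}{\|v\|+\delta}\Bigr)-\eta\le\hat F_v(\alpha+4\delta)\le\Psi\Bigl(\frac{\alpha+5\delta}{\|v\|-\delta}\Bigr)+\eta.
\end{equation}

If $\|v\|=1$, the left-hand side is at least $\Psi(\alpha)-\eta=1/2-\eta$, so $v\in\K_\eta$.

If $\|v\|=1+20\eta$, then $\|v\|-\delta=1+79\delta$. As $\alpha-4\eta>0.27$, we have $(\alpha-4\eta)(1+79\delta)\ge\alpha-16\delta+21\delta=\alpha+5\delta$. The right-hand side of \eqref{eq:sandwich} is therefore at most $\Psi(\alpha-4\eta)+\eta$. This is less than $1/2-\eta$, because $\Psi'>1/2$ on $(0,\alpha]$. So $v\notin\K_\eta$.

Finally, $v\in\K_\eta$ implies $\lambda v\in\K_\eta$ for all $0\le\lambda\le1$, and \eqref{eq:incl} follows.
\end{proof}

\begin{Remark}
The block size enters only through \eqref{eq:BE}. If $X$ is gaussian, one may therefore take $m=1$. More generally, let $X$ be rotation invariant and let $\Psi$ be the distribution function of $|\inr{X,v}|$ for $\|v\|=1$. Then $F_w(t)=\Psi(t/\|w\|)$ already for $m=1$. Suppose that $\alpha>0$ now satisfies $\Psi(\alpha)=1/2$, so that $\alpha\le\sqrt2$, and that $\Psi'\ge\gamma>0$ on $[\alpha/2,\alpha]$. For $\eta$ small in terms of $\alpha$ and $\gamma$, \eqref{eq:sandwich} gives \eqref{eq:incl} with $20$ replaced by a constant depending on $\alpha$ and $\gamma$. This recovers the sample size $cd\eta^{-2}\log(2/\eta)$ found in \cite{AFM,Men} for such vectors.
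\end{Remark}

\subsection{Approximation using ellipsoids}
Here we use the second identity in \eqref{eq:identities}. The vector $u$ need not be short, which is why no logarithm appears.

\begin{proof}[Proof of Theorem \ref{thm:ell}]
Consider the quadratic forms $Q_j(w)=\frac1m\sum_{i=1}^m\inr{X_{i,j},w}^2-\|w\|^2$. Call $w$ good if $|Q_j(w)|\le\eta\|w\|^2/10$ for at least $0.97n$ indices. By Assumption \ref{ass} and Hoeffding's inequality, a fixed $w$ is bad with probability at most $e^{-n/1250}$. The conclusion of Lemma \ref{lem}, with $R=r=1$, thus fails with probability at most $3\cdot2^de^{-n/1250}\le e^{-n/2500}$. Fix a sample for which it holds.

Given $v$ with $\|v\|=1$, choose $u\in\B$ such that $u$ and $u\pm v$ are good. By \eqref{eq:identities}, for at least $0.91n$ indices,
$$
|Q_j(v)|\le\frac{\eta}{10}\Bigl(\frac12\|u+v\|^2+\frac12\|u-v\|^2+\|u\|^2\Bigr)=\frac{\eta}{10}\bigl(1+2\|u\|^2\bigr)\le0.3\eta.
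$$
By homogeneity, every $v\in\R^d$ satisfies $|Q_j(v)|\le0.3\eta\|v\|^2$ for at least $0.91n$ indices. In particular, $\B\subset\D_\eta$. Conversely, if $v\in\D_\eta$, then one of these indices also satisfies $\|v\|^2+Q_j(v)\le1+\eta$. Hence $\|v\|^2\le(1+\eta)/(1-0.3\eta)\le(1+\eta)^2$.
\end{proof}

\subsection{Improving Theorem \ref{thm:slabs}}
Both theorems are now proved. For completeness, we show that the refinement sketched in \cite[Section 3.4]{Men} can also be reached without VC theory. The logarithm came from comparing the radii $3$ and $\delta^2$ in one step. It disappears if we pass through intermediate radii, as in classical chaining.

\begin{Theorem}
Let $X$, $\eta$ and $m$ be as in Theorem \ref{thm:slabs}. If $n\ge c_1d\eta^{-2}$, then \eqref{eq:incl} holds with probability at least $1-\exp(-c_2\eta^2n)$.
\end{Theorem}

\begin{proof}
Let $T=\{\alpha+3\delta,\alpha+5\delta\}$ and $\Delta_t(w)=\hat F_w(t)-F_w(t)$. The derivation of \eqref{eq:sandwich} only requires that each $v\in3\B$ admit some $u\in\delta^2\B$ with
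\begin{equation}\label{eq:need}
\hat F_u(\delta)\ge1-2\delta\qquad\text{and}\qquad\max_{t\in T}|\Delta_t(u+v)|\le\delta.
\end{equation}
Let $\ell$ be the least integer with $2^{-\ell}\le\delta$. Put $\B_k=4^{-k}\B$ and $x_k=2^{-k/4}\delta/12$, so that $\B_\ell\subset\delta^2\B$ and $\sum_{k\ge1}x_k\le\delta/2$.

Fix $1\le k\le\ell$, $t\in T$ and $w,w'$ with $w-w'\in5\B_k$. If exactly one of $|\inr{Z_1,w}|$ and $|\inr{Z_1,w'}|$ is at most $t$, then
$$
|\inr{Z_1,w-w'}|>2^{-k}\qquad\text{or}\qquad|\inr{Z_1,w}|\in[t-2^{-k},t+2^{-k}].
$$
The first event has probability at most $25\cdot4^{-k}$, by Chebyshev's inequality. The second is empty if $w=0$. Otherwise, by \eqref{eq:BE}, its probability is at most $12\cdot2^{-k}+2\delta$, because the density of $\|w\||g|$ at $x>0$ is at most $1/x$ and $t-2^{-k}>1/6$. Since $\delta<2^{1-k}$, the two probabilities add up to at most $c2^{-k}$.

It follows that $\Delta_t(w)-\Delta_t(w')$ is an average of $n$ independent, centred variables that are bounded by $2$ and have variance $\sigma^2\lesssim2^{-k}$. Also, $x_k\lesssim2^{-k}$. Bernstein's inequality \cite[Chapter 2]{BLM} gives
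\begin{equation}\label{eq:bern}
\Pr\bigl(|\Delta_t(w)-\Delta_t(w')|>x_k\bigr)\le2\exp\Bigl(-\frac{nx_k^2}{2\sigma^2+4x_k/3}\Bigr)\le2\exp(-c2^{k/2}\delta^2n).
\end{equation}
Define the random sets
\begin{align*}
A_*&=\{u\in\B_\ell:\hat F_u(\delta)<1-2\delta\},\qquad A_0=\{w\in4\B:\max_{t\in T}|\Delta_t(w)|>\delta/2\},\\
A_k&=\{(w,w')\in4\B\times4\B:\ w-w'\in5\B_k,\ \max_{t\in T}|\Delta_t(w)-\Delta_t(w')|>x_k\},\quad 1\le k\le\ell,
\end{align*}
and let
$$
V=\frac{\vol(A_*)}{\vol(\B_\ell)}+\frac{\vol(A_0)}{\vol(\B_0)}+\sum_{k=1}^\ell\frac{\vol(A_k)}{\vol(\B_k\times\B_{k-1})}.
$$
By Fubini's theorem, Hoeffding's inequality and \eqref{eq:bern},
$$
\E V\le e^{-2\delta^2n}+4^{d+1}e^{-\delta^2n/2}+\sum_{k\ge1}4^{(2k+1)d+1}\exp(-c2^{k/2}\delta^2n)\le\exp(-c_2\eta^2n),
$$
provided that $c_1$ is large enough. So $V<1$ with the required probability.

Fix such a sample and any $v\in3\B$. Choose $u_k\in\B_k$, $0\le k\le\ell$, independently and uniformly, and put $w_k=u_k+v$. The probability that $u_\ell\in A_*$, or $w_0\in A_0$, or $(w_k,w_{k-1})\in A_k$ for some $k$, is at most $V<1$. Hence some choice avoids all these events. Since $w_k\in4\B$ and $w_k-w_{k-1}\in5\B_k$, that choice satisfies $|\Delta_t(w_\ell)|\le\delta/2+\sum_kx_k\le\delta$ for $t\in T$. Thus \eqref{eq:need} holds with $u=u_\ell$.
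\end{proof}

\end{document}
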